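# A short convergence analysis of a modified PRP conjugate gradient algorithm with nonmonotone line search for nonsmooth convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Yuan and Wei proposed a conjugate gradient method for nonsmooth convex minimization that uses inexact values of the Moreau–Yosida regularization and a nonmonotone line search with weight $\rho\in[0,1]$. We give a short, self-contained proof of its convergence theorem by examining one fixed trial step. We assume only that the objective is bounded below and that the proximal errors tend to zero. With a positive stopping tolerance, as in the original algorithm, the number of iterations is finite for every $\rho\in[0,1]$. With the stopping test switched off, the gradients along an infinite run tend to zero and all accumulation points are optimal, provided that $\rho<1$ or the iterates are bounded. An example shows that in the remaining case both conclusions can fail, even under all the original hypotheses.

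**Keywords** Nonsmooth convex minimization · Moreau–Yosida regularization · Conjugate gradient · Nonmonotone line search · Global convergence

**Mathematics Subject Classification** 65K05 · 90C25 · 90C30

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ is convex but need not be differentiable. For $\lambda>0$, the Moreau–Yosida regularization

$$F(x)=\min_{z\in\mathbb R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\} \tag{1.2}$$

has the same minimizers as $f$, and its gradient $g$ is Lipschitz continuous with constant $1/\lambda$ [5]. Methods for smooth problems can therefore be applied to $F$, although (1.2) can usually be solved only up to an error $\varepsilon_k$ at iteration $k$. Fukushima and Qi [3] developed a Newton-type method in this setting. Conjugate gradient methods were given by Zhou [13], Yuan, Wei and Li [10], and Woldu et al. [8], among others.

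Yuan and Wei [9] combined a variant of the three-term Polak–Ribière–Polyak (PRP) direction of Zhang, Zhou and Li [12] with the nonmonotone line search of Zhang and Hager [11], whose weight is $\rho\in[0,1]$. Their main result [9, Theorem 4.1] states that the generated sequence satisfies

$$\lim_{k\to\infty}\|g(x_k)\|=0\quad\text{and every accumulation point of }\{x_k\}\text{ solves (1.1).} \tag{1.3}$$

Its hypotheses are that $F$ is bounded below, that $\varepsilon_k\to0$, that certain generalized Jacobians of $g$ are bounded, and that

$$\varepsilon_k=o(\alpha_k^2\|d_k\|^2), \tag{1.4}$$

where $\alpha_k$ is the step size and $d_k$ the search direction. Their proof bounds $\alpha_k$ from below by means of a generalized second-order Taylor formula, the gradient error and (1.4), and then argues by contradiction. We know of no other proof of this theorem. The recent analysis of a Wolfe-type method by Jauny and Kumar [6] has a similar plan: it bounds the step size under the condition $\varepsilon_k=o(\|d_k\|^2)$ and then seeks a contradiction.

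Statement (1.3) can be read in two ways. The algorithm of [9] stops when the approximate gradient falls below a positive tolerance. Taken literally, (1.3) thus says that no run is infinite. One may also switch the test off and read (1.3) as an asymptotic statement. The contradiction in [9] starts from gradients that stay away from zero for *all* large $k$, so under the second reading it yields only a lower limit. We settle both readings. Assuming only that $F$ is bounded below and $\varepsilon_k\to0$, we obtain the following.

- With a positive tolerance, no run is infinite, for any $\rho\in[0,1]$.
- With the test switched off, (1.3) holds for every infinite run if $\rho<1$. It also holds for $\rho=1$ if the iterates are bounded.
- The proof needs no lower bound on $\alpha_k$, no Taylor formula, no generalized Jacobian and no Lipschitz continuity of $g$. Condition (1.4) is not used.

We also show that (1.3) is false in general when $\rho=1$ and the test is switched off, even under all the hypotheses of [9].

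The ingredients of the proof have earlier sources. An approximate proximal point gives a quadratic upper bound for $F$; this is part of the inexact oracle framework of Devolder, Glineur and Nesterov [2]. Acceptance of short steps when the gradient is large compared with the error is a familiar device in noisy line searches, for example in Berahas, Cao and Scheinberg [1]. The telescoping of the reference values, and the distinction between a limit for $\rho<1$ and a lower limit for $\rho=1$, are due to Zhang and Hager [11]; see [4, 7] for later developments. Our contribution is to combine these ideas into the single estimate (4.4), and to settle the case $\rho=1$.

Section 2 proves the facts about $F$ that we need, and Sect. 3 states the algorithm. The convergence proof is in Sect. 4. Section 5 gives the counterexample, which the proof does not use, and Sect. 6 concludes. All vector norms are Euclidean.

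## 2 Facts from convex analysis

Write $\theta_x(z)=f(z)+\|z-x\|^2/(2\lambda)$. Let $p(x)$ be the unique minimizer of $\theta_x$, so that $g(x)=(x-p(x))/\lambda$. We use two textbook facts [5]: a finite convex function is continuous, and the optimality condition for $p(x)$ is $g(x)\in\partial f(p(x))$, that is,

$$f(z)\ge f(p(x))+g(x)^T(z-p(x))\qquad\text{for all }z\in\mathbb R^n. \tag{2.1}$$

For $\varepsilon>0$, let $p^\alpha(x,\varepsilon)$ be any point with $\theta_x(p^\alpha(x,\varepsilon))\le F(x)+\varepsilon$, and put

$$F^\alpha(x,\varepsilon)=\theta_x(p^\alpha(x,\varepsilon)),\qquad g^\alpha(x,\varepsilon)=\frac{x-p^\alpha(x,\varepsilon)}{\lambda}.$$

By definition, $F(x)\le F^\alpha(x,\varepsilon)\le F(x)+\varepsilon$. The next proposition is known (see [2] for (i) and [3] for (ii)), and we include its proof.

**Proposition 2.1** *Let $x,d\in\mathbb R^n$ and $\varepsilon>0$.*

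(i) $F(x+d)\le F^\alpha(x,\varepsilon)+g^\alpha(x,\varepsilon)^Td+\|d\|^2/(2\lambda)$.

(ii) $\|g^\alpha(x,\varepsilon)-g(x)\|\le\sqrt{2\varepsilon/\lambda}$.

(iii) *If $x_k\to x^*$ and $g(x_k)\to0$, then $x^*$ solves* (1.1).

*Proof* (i) Expanding the square shows that the right-hand side equals $\theta_{x+d}(p^\alpha(x,\varepsilon))$.

(ii) Expanding the square and using (2.1) gives $\theta_x(z)\ge F(x)+\|z-p(x)\|^2/(2\lambda)$. Take $z=p^\alpha(x,\varepsilon)$.

(iii) We have $p(x_k)=x_k-\lambda g(x_k)\to x^*$. Passing to the limit in (2.1) gives $f(z)\ge f(x^*)$ for every $z$. □

## 3 Motivation and algorithm

Abbreviate $F_k=F^\alpha(x_k,\varepsilon_k)$ and $g_k=g^\alpha(x_k,\varepsilon_k)$. The direction of [9] is $d_k=-g_k+r_k$, where $r_0=r_1=0$ and

$$r_{k+1}=\frac{(g_{k+1}^Ty_k^*)\,d_k-(g_{k+1}^Td_k)\,y_k^*}{\max\{2\|d_k\|\|y_k^*\|,\ \|g_k\|^2\}},\qquad k\ge1. \tag{3.1}$$

Here $y_k^*=y_k+A_ks_k$, $y_k=g_{k+1}-g_k$, $s_k=x_{k+1}-x_k$, and

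$$A_k=\max\Big\{0,\ \frac{(g_{k+1}+g_k)^Ts_k+3(F_k-F_{k+1})}{\|s_k\|^2}\Big\}.$$

Nothing below changes if (3.1) is used for $r_1$ as well.

**Algorithm 3.1** (Yuan and Wei [9])

**Step 0.** Choose $x_0\in\mathbb R^n$, $\sigma\in(0,1)$, $s,\lambda,\varepsilon_0>0$, $\rho\in[0,1]$ and $\mathrm{tol}\ge0$. Set $E_0=1$, $J_0=F_0$, $d_0=-g_0$ and $k=0$.

**Step 1.** If $\|g_k\|<\mathrm{tol}$, stop.

**Step 2.** Choose $\varepsilon_{k+1}\in(0,\varepsilon_k)$. Let $\alpha_k$ be the first $t$ in the list $s,s/2,s/4,\dots$ for which

$$F^\alpha(x_k+td_k,\varepsilon_{k+1})-J_k\le\sigma t\,g_k^Td_k. \tag{3.2}$$

**Step 3.** Set $x_{k+1}=x_k+\alpha_kd_k$ and

$$E_{k+1}=\rho E_k+1,\qquad J_{k+1}=\frac{\rho E_kJ_k+F_{k+1}}{E_{k+1}}. \tag{3.3}$$

**Step 4.** Compute $d_{k+1}$, increase $k$ by one, and return to Step 1.

In [9], $\mathrm{tol}\in(0,1)$. The value $\mathrm{tol}=0$ switches the test off. An *infinite run* is one in which these steps are carried out for every $k$.

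The idea of the proof is to fix one short trial step $\tau$. If $\alpha_k\ge\tau$, the decrease required by (3.2) controls $\|g_k\|^2$. If $\alpha_k<\tau$, then $\tau$ was rejected, which can happen only when $\|g_k\|^2$ is at most a constant times $\varepsilon_{k+1}$. A very short step is therefore itself evidence of a small gradient, and there is no need to exclude such steps. Proposition 2.1(i) is written in terms of the computed quantities $F_k$ and $g_k$, so no gradient error enters this argument.

## 4 Properties and global convergence

We keep two of the four hypotheses of [9].

**Assumption A** (i) $F$ is bounded below. (ii) $\varepsilon_k\to0$.

Consider an infinite run, and put $\Delta_k=J_k-F_{k+1}$. The first lemma records the standard bookkeeping for the direction [9, 12] and the reference values [11].

**Lemma 4.1** *For every $k$,*

$$g_k^Td_k=-\|g_k\|^2,\qquad\|d_k\|\le2\|g_k\|, \tag{4.1}$$

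$$\Delta_k\ge\sigma\alpha_k\|g_k\|^2,\qquad J_k-J_{k+1}=\Delta_k/E_{k+1},\qquad F_k\le J_k. \tag{4.2}$$

*Proof* The numerator in (3.1) is orthogonal to $g_{k+1}$ and has norm at most $2\|g_{k+1}\|\|d_k\|\|y_k^*\|$. Hence $g_k^Tr_k=0$ and $\|r_k\|\le\|g_k\|$, which gives (4.1). The first two relations in (4.2) restate (3.2) and (3.3). Finally, $J_0=F_0$, and $J_{k+1}\ge J_k-\Delta_k=F_{k+1}$ because $\Delta_k\ge0$ and $E_{k+1}\ge1$. □

Fix a member $\tau$ of the list $s,s/2,s/4,\dots$ with

$$\tau\le(1-\sigma)\lambda/4. \tag{4.3}$$

**Lemma 4.2** *For every $k$,*

$$\tau\|g_k\|^2\le\max\Big\{\frac{\Delta_k}{\sigma},\ \frac{2\varepsilon_{k+1}}{1-\sigma}\Big\}. \tag{4.4}$$

*Proof* If $\alpha_k\ge\tau$, use the first relation in (4.2). Otherwise $t=\tau$ violates (3.2). Then Proposition 2.1(i) and Lemma 4.1 give

$$-\sigma\tau\|g_k\|^2<F(x_k+\tau d_k)+\varepsilon_{k+1}-J_k\le-\tau\|g_k\|^2+\frac{2\tau^2}{\lambda}\|g_k\|^2+\varepsilon_{k+1}.$$

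Since $2\tau/\lambda\le(1-\sigma)/2$, it follows that $\frac12(1-\sigma)\tau\|g_k\|^2<\varepsilon_{k+1}$. □

**Theorem 4.1** *Let $\{x_k\}$ be an infinite run of Algorithm 3.1 for which Assumption A holds.*

(a) *If $\rho<1$, then $\|g(x_k)\|\to0$ and every accumulation point of $\{x_k\}$ solves* (1.1).

(b) *For every $\rho\in[0,1]$, $\liminf\|g_k\|=\liminf\|g(x_k)\|=0$. In particular, no such run exists when $\mathrm{tol}>0$.*

(c) *If $\rho=1$ and $\{x_k\}$ is bounded, the conclusions of* (a) *hold.*

*Proof* By (4.2), the sequence $J_k$ is nonincreasing and $J_k\ge F_k\ge\inf F$. Therefore

$$\sum_{k=0}^\infty\frac{\Delta_k}{E_{k+1}}<\infty. \tag{4.5}$$

By (4.4) and Proposition 2.1(ii), both $g_k$ and $g(x_k)$ tend to zero along any subsequence on which $\Delta_k\to0$.

(a) Here $E_k\le1/(1-\rho)$, so (4.5) gives $\Delta_k\to0$. Thus $g(x_k)\to0$, and Proposition 2.1(iii) applies to each convergent subsequence.

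(b) We always have $E_{k+1}\le k+2$, so (4.5) gives $\liminf\Delta_k=0$.

(c) Take a subsequence on which $\Delta_k\to0$ and $x_k\to x^*$. Then $x^*$ solves (1.1) by Proposition 2.1(iii). Along this subsequence $x_{k+1}\to x^*$ too, because $\|x_{k+1}-x_k\|\le2s\|g_k\|$. Since $F\le f$, we obtain

$$J_k=F_{k+1}+\Delta_k\le f(x_{k+1})+\varepsilon_{k+1}+\Delta_k\to\min f$$

along the subsequence. By monotonicity, $\lim J_k\le\min f$. For all $k$,

$$\frac\lambda2\|g_k\|^2=F_k-f(p^\alpha(x_k,\varepsilon_k))\le J_k-\min f,$$

so $g_k\to0$. Proposition 2.1(ii) and (iii) finish the proof. □

Part (b) proves [9, Theorem 4.1] for the algorithm as printed there, over the whole range $\rho\in[0,1]$. Parts (a) and (c) give the asymptotic reading. The boundedness in (c) holds whenever the level set $\{x:F(x)\le J_0\}$ is bounded, since $F(x_k)\le J_k\le J_0$.

*Remark* Like the theorem of [9], Theorem 4.1 concerns runs in which each line search ends. This is easy to arrange. If $g_k\ne0$ and Step 2 chooses $\varepsilon_{k+1}\le\frac12(1-\sigma)\tau\|g_k\|^2$, the proof of Lemma 4.2 shows that $\tau$ cannot be rejected.

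## 5 A counterexample for $\rho=1$

The boundedness in Theorem 4.1(c) cannot be omitted, even if the two discarded hypotheses of [9] are restored. One of them, the bound on the generalized Jacobians, always holds because $g$ is Lipschitz continuous. The other is (1.4).

**Proposition 5.1** *Let $\lambda=1$, $s=4$, $\sigma=1/16$, $\rho=1$, $\mathrm{tol}=0$, and*

$$f(u,v,w)=\tfrac12u^2+\sqrt{v^2+w^2}-w.$$

*There are a starting point, errors $\varepsilon_k$ and admissible points $p^\alpha(x,\varepsilon)$ for which Algorithm 3.1 has an infinite run satisfying Assumption A and* (1.4)*, while $\limsup\|g(x_k)\|\ge1/2$ and the nonoptimal point $(1,0,0)$ is an accumulation point.*

The iterates will oscillate in $u$. They spend most of their time far from the origin, where the gradient is small but $F$ is close to $1$. This keeps the average $J_k$ high enough to permit rare returns towards $(1,0,0)$.

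*Proof* Write $z=(v,w)$ and $h(z)=\|z\|-w$. The function $h$ is convex, nonnegative, positively homogeneous and Lipschitz continuous. Hence $F\ge0$ and $\min f=0$. We first construct the run for $k\ge1$, and choose $x_0$ last.

*Step 1: the iterates.* For $k\ge1$ put

$$\eta_k=k^{-1/16},\qquad\delta_k=k^{-1/4},\qquad\ell_k=1+\eta_k,\qquad b_k=\max_{j\ge1}\,\max\Big\{0,\ 1-\frac{|k-16^j|}{8^j}\Big\}.$$

The $j$th tent in $b_k$ is supported in $[16^j/2,\ 3\cdot16^j/2]$. Consequently

$$0\le b_k\le1,\qquad b_{16^j}=1,\qquad b_{k+1}-b_k=O(k^{-3/4}),\qquad\sum_{i=1}^kb_i=O(k^{3/4}).$$

Let $\zeta_k=\big((\ell_k^2+2\ell_k\sqrt k)^{1/2},\ \sqrt k\big)$. Then $\|\zeta_k\|=\sqrt k+\ell_k$, $h(\zeta_k)=\ell_k$ and $\zeta_{k+1}-\zeta_k=O(k^{-1/2})$. Define

$$u_k=(-1)^k(\eta_k+b_k),\qquad z_k=(1-b_k)\zeta_k,\qquad x_k=(u_k,z_k),\qquad d_k=\tfrac14(x_{k+1}-x_k).$$

Both $u_{k+1}+u_k$ and $z_{k+1}-z_k$ are $O(\delta_k)$, and the signs of $u_k$ alternate. Hence

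$$d_k=-(u_k/2,0,0)+O(\delta_k),\qquad\|d_k\|\ge\eta_k/4,\qquad\|d_k+d_{k+1}\|=O(\delta_k)=o(\|d_k\|). \tag{5.1}$$

*Step 2: approximate gradients that produce these directions.* A choice of $g_k$ determines $p_k=x_k-g_k$ and $F_k=f(p_k)+\|g_k\|^2/2$. Set $g_1=-d_1$, and suppose that $g_k\ne0$ has been chosen. Then the right-hand side of (3.1) is a continuous function $R(\gamma)$ of the unknown $\gamma=g_{k+1}$.

Let $y_k^\perp$ be the component of $y_k$ orthogonal to $d_k$. It is also the corresponding component of $y_k^*$, because $s_k=4d_k$. The numerator in (3.1) is unchanged when $y_k^*$ is replaced by $y_k^\perp$. By Bessel's inequality its norm is at most $\|\gamma\|\|d_k\|\|y_k^\perp\|$. Thus

$$\|R(\gamma)\|\le\frac{\|\gamma\|\,\|y_k^\perp\|}{2\|y_k^*\|}\le\frac{\|\gamma\|}2, \tag{5.2}$$

with $R(\gamma)=0$ if $y_k^*=0$. The map $\gamma\mapsto R(\gamma)-d_{k+1}$ therefore sends the ball $\|\gamma\|\le2\|d_{k+1}\|$ into itself. By Brouwer's theorem it has a fixed point, which we take as $g_{k+1}$. Then $d_{k+1}=-g_{k+1}+r_{k+1}$, as the algorithm requires. Since $r_k$ is orthogonal to $g_k$ and $\|r_k\|\le\|g_k\|/2$, at each stage we have

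$$\tfrac45\|d_k\|^2\le\|g_k\|^2=-g_k^Td_k\le\|d_k\|^2. \tag{5.3}$$

In particular $g_{k+1}\ne0$, and the construction continues.

Next we show that $r_k=O(\delta_k)$. The identity $y_k=2d_k-(d_k+d_{k+1})+r_{k+1}-r_k$ gives

$$\|y_k^\perp\|\le\|d_k+d_{k+1}\|+\|r_k\|+\|r_{k+1}\|.$$

Since $A_k\ge0$, relations (5.1) and (5.3) give

$$d_k^Ty_k^*\ge d_k^Ty_k=\|g_k\|^2+\|g_{k+1}\|^2+g_{k+1}^T(d_k+d_{k+1})\ge\big(\tfrac85-o(1)\big)\|d_k\|^2.$$

Hence $\|g_{k+1}\|/(2\|y_k^*\|)\le\frac5{16}+o(1)\le\frac13$ for large $k$. For such $k$, (5.2) yields

$$\|r_{k+1}\|\le\tfrac12\|r_k\|+\tfrac12\|d_k+d_{k+1}\|.$$

As $\delta_{k+1}/\delta_k\to1$, this implies $r_k=O(\delta_k)$. So $g_k=(u_k/2,0,0)+O(\delta_k)$, and therefore

$$F_k=\tfrac14u_k^2+(1-b_k)\ell_k+O(\delta_k). \tag{5.4}$$

*Step 3: the errors.* Let $\xi_k=\zeta_k/\|\zeta_k\|-(0,1)$. Then $h(z)\ge\xi_k^Tz$ for all $z$, with equality at $z_k$. Moreover $\|\xi_k\|^2=2\ell_k/\|\zeta_k\|=O(k^{-1/2})$. Replacing $h$ by this linear minorant in (1.2) gives

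$$F(x_k)\ge\tfrac14u_k^2+(1-b_k)\ell_k-\tfrac12\|\xi_k\|^2.$$

By (5.4), there is $C>0$ with $F_k-F(x_k)\le C\delta_k$ for all $k\ge1$. Put $\varepsilon_k=C\delta_k$. Then $p_k$ is an admissible value of $p^\alpha(x_k,\varepsilon_k)$, and $\varepsilon_k$ decreases strictly to zero. With $\alpha_k=4$, condition (1.4) holds because $16\|d_k\|^2\ge\eta_k^2=k^{-1/8}$.

*Step 4: the line search.* For $\rho=1$ we have $J_k=(F_0+\dots+F_k)/(k+1)$. The first trial step $t=4$ is accepted exactly when

$$F_{k+1}+\tfrac14\|g_k\|^2\le J_k. \tag{5.5}$$

Using (5.4), $u_k^2\le2\eta_k^2+2b_k$ and $\ell_k\ge1$, we find

$$F_{k+1}+\tfrac14\|g_k\|^2=\tfrac5{16}u_k^2+(1-b_k)\ell_k+O(\delta_k)\le1+\eta_k+O(\eta_k^2).$$

On the other hand, $F_i\ge1+\eta_i-2b_i-O(\delta_i)$ and $\sum_{i=1}^k\eta_i=\frac{16}{15}k^{15/16}+O(1)$. Hence

$$\frac{F_1+\dots+F_k}{k+1}\ge1+\tfrac{16}{15}\eta_k-O(\delta_k).$$

So there is an index $K$ such that (5.5) holds for all $k\ge K$, whatever the value of $F_0\ge0$.

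*Step 5: the starting point.* For $T>0$ set

$$d_0=Td_1,\qquad g_0=-d_0,\qquad x_0=x_1-4d_0,\qquad p_0=x_0-g_0.$$

Then $F_0=f(p_0)+\|g_0\|^2/2\ge\|g_0\|^2/2$. If $T$ is large, (5.5) also holds for the finitely many indices $0\le k<K$. Take $\varepsilon_0>\max\{F_0,\varepsilon_1\}$, which makes $p_0$ admissible. Since $g_0$ and $g_1$ are parallel, formula (3.1) would also give $r_1=0$.

The pairs $(x_k,\varepsilon_k)$ are distinct, so we may define $p^\alpha(x_k,\varepsilon_k)=p_k$, and $p^\alpha(x,\varepsilon)=p(x)$ at all other pairs. Algorithm 3.1 then generates $\{x_k\}$. Along $k=16^j$ we have $x_k=(1+\eta_k,0,0)\to(1,0,0)$, where $f=1/2>\min f$. The first component of $g(x_k)$ is $u_k/2$, which exceeds $1/2$ for these $k$. □

## 6 Conclusion

For an objective that is bounded below and errors that tend to zero, convergence of the Yuan–Wei method follows from the estimate (4.4) and a telescoping sum. A positive tolerance excludes infinite runs for every $\rho\in[0,1]$. Without the stopping test, (1.3) holds when $\rho<1$ or the iterates are bounded, and it can fail otherwise. The proof uses the direction only through (4.1), so it applies to any other direction with those two properties. The counterexample relies on inexact proximal points. We do not know whether one exists with exact evaluations.
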